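# The Minimax Number of Sampled Contexts in Partially Observed Contextual Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many sampled contexts are needed to learn a near-optimal history-dependent policy in a finite contextual Markov decision process whose context and state are both hidden. The guarantee of Xie, Wang, Ding, Wang and Li requires a number exponential in the horizon $T$. For any fixed numbers of states, observations and actions, each at least two, we prove that $\Theta\big((T^{d^\star/2}+\log(1/\delta))/\varepsilon^2\big)$ contexts are necessary and sufficient for error $\varepsilon$ per period with confidence $1-\delta$. The explicit integer $d^\star$ counts the transition parameters that the observations can identify. Plain sample average approximation attains the bound, with no assumption of mixing, observability or smoothness. We also obtain the exact rate for every semialgebraic family of uniformly positive kernels, and the exact rate when the number of states is unrestricted.

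## 1 Introduction

A treatment policy is trained on finitely many patients and then applied to new ones. The clinician sees neither the parameters of a new patient nor the true state of the disease. Xie et al. [14] model this situation by a contextual Markov decision process (MDP) [5] with a hidden context and a partially observed state. Their main theorem concerns the policy that is optimal for $N$ sampled contexts. With $m$ observations, $k$ actions and rewards in $[0,\bar r]$, its optimality gap is, with high probability,

$$
O\Big(T\bar r\sqrt{k|\mathcal H|\log(TN)/N}\Big),\qquad |\mathcal H|=\sum_{t=0}^{T-1}m^{t+1}k^t. \tag{1.1}
$$

This bound is informative only when $N$ is exponential in $T$, and the known alternatives have other costs. The second theorem of [14] treats Lipschitz families with a $p$-dimensional context. For $p>2$, it needs about $(T/\varepsilon)^p$ contexts to reach a gap of $\varepsilon T\bar r$. In Bayesian reinforcement learning with observed states, Tamar et al. [11] give general bounds exponential in $T$, and an exponential lower bound for empirical optimization in which the number of states grows with $T$. Rimon et al. [10] obtain a gap linear in $T$, but assume an $\alpha$-Hölder population density and have the rate $(\log N/N)^{\alpha/(2\alpha+p)}$. The bounds of [7, 16] depend on the complexity of the policy class, which is exponential for the class of all history-dependent policies.

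To our knowledge, the optimal rate in the setting of (1.1) has not been determined. The hidden state is the main obstacle. Different kernels can generate the same observations but different rewards, so it is unclear whether unidentifiable parameters increase the sample size. Such kernels may also be related by arbitrarily ill-conditioned changes of basis. We make three contributions.

First, we determine the minimax gap for $n$ states, for all $n,m,k\ge2$ (Theorem 1). Up to constants depending only on $(n,m,k)$, it is

$$
T\bar r\min\Big\{1,\sqrt{\big(T^{d^\star/2}+\log(1/\delta)\big)/N}\Big\},
$$

with $d^\star$ given in (2.3). The upper bound uses exactly the hypotheses of (1.1), and the lower bound applies to every learner. In the remaining case $m=1$, polylogarithmically many contexts suffice (Proposition 1).

Second, we treat structured models (Theorem 2). For every semialgebraic family of uniformly positive kernels, the same formula holds with $d^\star$ replaced by the dimension of the family's set of observation laws.

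Finally, we find the best guarantee that, like (1.1), does not involve $n$ (Theorem 3). Here the upper and lower bounds match up to absolute constants.

Several of our tools come from elsewhere. We presample transitions as in [7] and use the factorization norm, whose role in learning is discussed in [9]. Our second-moment estimate combines the $\chi^2$ approach to smoothed empirical measures [4] with a mixture over a net [15]. The description of equivalent hidden chains by block-diagonal similarities is classical [3, 8]. We also use barycentric spanners [1], analyticity of positive filters [6], and a Fourier bound for branching programs [2]. The main new step is Lemma 4. It writes every model, however degenerate, as a bounded linear combination of models from a set of dimension at most $d^\star$, simultaneously for all horizons.

Section 2 gives the setting and the results, and Section 3 discusses their limits. All proofs are in Appendix A.

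## 2 Problem Formulation and Guarantees

We fix notation in Section 2.1 and state the main theorem in Section 2.2. Sections 2.3 and 2.4 cover structured models and large state spaces.

### 2.1 Contextual MDPs and Sampled Contexts

We use the setting of [14]. The state, observation and action spaces $\mathcal X,\mathcal Y,\mathcal A$ have sizes $n,m,k$, and $k\ge2$ throughout. A context $c=(\mu,O,P,r)$ consists of an initial distribution $\mu$, an observation map $O:\mathcal X\to\mathcal Y$, a kernel $P=(P_a)_{a\in\mathcal A}$ of stochastic matrices, and a reward $r:\mathcal X\times\mathcal A\to[0,\bar r]$. We call $(O,P)$ its *model*.

The process starts at $x_0\sim\mu$, emits $y_t=O(x_t)$, and moves to $x_{t+1}\sim P_{a_t}(x_t,\cdot)$. A policy draws $a_t\sim\pi_t(\cdot\mid h_t)$, where $h_t=(y_0,a_0,\dots,y_t)$. Given a population $\mathcal D$ of contexts and independent samples $c_1,\dots,c_N\sim\mathcal D$, put

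$$
J(\pi;c)=\mathbb E_c^\pi\sum_{t=0}^{T-1}r(x_t,a_t),\qquad J(\pi;\mathcal D)=\mathbb E_{c\sim\mathcal D}J(\pi;c),\qquad \hat J_N(\pi)=\frac1N\sum_{i=1}^NJ(\pi;c_i).
$$

Let $\Delta_N=\sup_\pi|\hat J_N(\pi)-J(\pi;\mathcal D)|$, with the supremum over all history-dependent policies. For any class $\Pi$, a sample average approximation (SAA) solution $\hat\pi_N\in\arg\max_{\Pi}\hat J_N$ satisfies

$$
J(\hat\pi_N;\mathcal D)\ge\sup_{\pi\in\Pi}J(\pi;\mathcal D)-2\Delta_N. \tag{2.1}
$$

A *learner* is any rule, possibly randomized, that receives complete descriptions of $c_1,\dots,c_N$ and returns a policy $\hat\pi$. Its *gap* is $\sup_\pi J(\pi;\mathcal D)-J(\hat\pi;\mathcal D)$. We write

$$
\mathcal R(d)=T\bar r\min\left\{1,\sqrt{\frac{T^{d/2}+\log(1/\delta)}{N}}\right\}. \tag{2.2}
$$

### 2.2 The Optimal Dependence on the Horizon

Split $n=n_1+\dots+n_m$ into nonnegative integers that differ by at most one, and define

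$$
d^\star=kn(n-1)-\sum_{y=1}^m n_y(n_y-1). \tag{2.3}
$$

**Theorem 1.** *Let $n,m,k\ge2$. There are $C_1,C_2>0$, depending only on $(n,m,k)$, such that the following hold for all $T,N\ge1$.*

*(a) For every population and every $\delta\in(0,1)$, with probability at least $1-\delta$ we have $\Delta_N\le C_1\mathcal R(d^\star)$. On this event, SAA over any class $\Pi$ satisfies*

$$
J(\hat\pi_N;\mathcal D)\ge\sup_{\pi\in\Pi}J(\pi;\mathcal D)-2C_1\mathcal R(d^\star).
$$

*(b) For every learner and every $\delta\in(0,1/32]$, there is a population under which the gap is at least $C_2\mathcal R(d^\star)$ with probability greater than $\delta$.*

For $\varepsilon<C_2$ and $\delta\le1/32$, the number of contexts needed for a gap of $\varepsilon T\bar r$ is therefore

$$
\Theta\left(\frac{T^{d^\star/2}+\log(1/\delta)}{\varepsilon^2}\right),
$$

with no logarithmic loss. The first term of (2.3) counts all transition parameters. The second counts the changes of basis among states that share an observation. For four states and two actions, the horizon factor is $T^{10}$ with two observations, $T^{11}$ with three, and $T^{12}$ with four or more.

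The condition $m\ge2$ is necessary, as the next result shows.

**Proposition 1.** *Let $m=1$ and $n,k\ge2$. There is $C=C(n,k)$ such that, for every population, with probability at least $1-\delta$,*

$$
\Delta_N\le CT\bar r\,\frac{(\log 2T)^{kn^2(n+1)}+\sqrt{\log(1/\delta)}}{\sqrt N}.
$$

### 2.3 Structured Families of Models

A simulator usually restricts the models to a family $\Theta$. We call $\Theta$ *semialgebraic* if each set $\Theta_O=\{P:(O,P)\in\Theta\}$ is a finite union of sets defined by finitely many polynomial equations and inequalities.

Let $D_y$ be the diagonal indicator matrix of $O^{-1}(y)$, and put

$$
W_{O,P}(h_t)=D_{y_0}P_{a_0}D_{y_1}\cdots P_{a_{t-1}}D_{y_t}.
$$

When $k^{-1}\sum_aP_a$ is irreducible, let $\nu_P$ be its stationary distribution, and define

$$
p_{O,P}(h)=\nu_P^\top W_{O,P}(h)\mathbf 1,\qquad \Psi(O,P)=\big(p_{O,P}(h_{2n})\big)_{h_{2n}}.
$$

Thus $\Psi$ lists the probabilities of $2n+1$ consecutive observations given the intervening actions, from a stationary start. It is a rational map. The *identifiable dimension* of $\Theta$ is $d(\Theta)=\dim\Psi(\Theta)$.

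**Theorem 2.** *Let $\Theta$ be a nonempty semialgebraic family whose transition probabilities are all at least some $\eta>0$. Consider the populations whose models lie in $\Theta$, with arbitrary initial distributions and rewards. For these populations, both parts of Theorem 1 hold with $d(\Theta)$ in place of $d^\star$, and with constants depending only on $\Theta$.*

Parameters that leave the observation law unchanged therefore cost only a constant factor, even when they affect the rewards. Noisy measurements with uniformly positive emission probabilities are covered by adding the current measurement to the state.

### 2.4 Large State Spaces

The constants in Theorem 1 depend on $n$. The next theorem gives the optimal bound that does not.

**Theorem 3.** *Let $m,k\ge2$ and*

$$
\mathcal R_\infty=\bar r\sum_{t=1}^T\min\left\{1,\sqrt{\frac{m^t\log k+\log(1/\delta)}{N}}\right\}.
$$

*With $\mathcal R_\infty$ in place of $\mathcal R(d^\star)$ and absolute constants $C_1,C_2$, part (a) of Theorem 1 holds for every $n$, and part (b) holds whenever $n\ge Tm^T$.*

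For fixed $\delta$, the gap is $O(\bar r\sqrt{m^T\log k/N})$. Compared with (1.1), this removes the leading factor $T$ and the factor $\log(TN)$, and replaces $k^T$ by $\log k$. The upper bound is an elementary refinement of the count of deterministic policies used in [11].

## 3 Concluding Remarks

For finite contextual MDPs, the required number of contexts is governed by the number of identifiable transition parameters, and SAA is minimax optimal. The results have three limitations. The constants in Theorems 1 and 2 are not explicit and may be very large. The lower bounds use rewards that vary with the context, as [14] allows, so a common reward may permit better rates. We also do not determine the optimal power of the logarithm in Proposition 1.

## Appendix A: Proofs for Section 2

We scale rewards so that $\bar r=1$. Constants denoted by $C$ never depend on $T,N,\delta$ or the population. When $O$ is fixed, we drop it from the notation. We use three standard facts about semialgebraic sets.

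- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic equivalence relation has a semialgebraic set of representatives [13, Chapters 2 and 6].
- **(S2)** The dimension of a finite union is the largest dimension of its members, and semialgebraic maps do not increase dimension. If all nonempty fibers of such a map $f$ on $S$ have dimension $s$, then $\dim S=\dim f(S)+s$. If they have dimension at most $s$, then $\dim S\le\dim f(S)+s$. A set of dimension $d$ has a coordinate projection to $\mathbb R^d$ that contains a cube [13, Chapter 4].
- **(S3)** A bounded semialgebraic set $S$ of dimension at most $d$ has, for every $\epsilon\in(0,1]$, an $\epsilon$-net of at most $C_S\epsilon^{-d}$ of its own points [17, Chapter 5]; see also [18].

Write $\pi(h_t,a_t)=\prod_{s\le t}\pi_s(a_s\mid h_s)$. Summing over the hidden states gives

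$$
J(\pi;c)=\sum_{t=0}^{T-1}\sum_{h_t,a}\pi(h_t,a)\,\mu^\top W_{O,P}(h_t)\,r(\cdot,a). \tag{A.1}
$$

### A.1 Factorization of the Value Function

For a real function $f(u,v)$, let $\gamma(f)$ be the infimum of $\sup_u\|\phi(u)\|\cdot\sup_v\|\phi'(v)\|$ over all Hilbert space factorizations $f(u,v)=\langle\phi(u),\phi'(v)\rangle$. If $f$ depends only on $u$, then $\gamma(f)\le\sup|f|$. For finite or countable sums and arbitrary maps $u_j,v_j$,

$$
f(u,v)=\sum_jw_j(v)f_j\big(u_j(u),v_j(v)\big),\quad |w_j|\le\lambda_j\qquad\Longrightarrow\qquad\gamma(f)\le\sum_j\lambda_j\gamma(f_j). \tag{A.2}
$$

To see this, scale the two factors of each $f_j$ to have equal suprema, and take $\phi=\bigoplus_j\lambda_j^{1/2}\phi_j$ and $\phi'=\bigoplus_jw_j\lambda_j^{-1/2}\phi_j'$. Using indicators as weights shows that $\gamma$ is subadditive over a partition of the domain of $v$.

**Lemma 1.** *Regard $J$ as a function of $(\pi,c)$, with $c$ in a set that carries $\mathcal D$. With probability at least $1-\delta$,*

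$$
\Delta_N\le\frac{2\gamma(J)}{\sqrt N}+T\sqrt{\frac{\log(1/\delta)}{2N}}.
$$

*Proof.* Let $\xi_i$ be independent uniform signs. For a fixed sample and any factorization of $J$,

$$
\mathbb E_\xi\sup_\pi\Big|\sum_i\xi_iJ(\pi;c_i)\Big|\le\sup\|\phi\|\;\mathbb E_\xi\Big\|\sum_i\xi_i\phi'(c_i)\Big\|\le\sqrt N\sup\|\phi\|\sup\|\phi'\|.
$$

Symmetrization gives $\mathbb E\Delta_N\le2\gamma(J)/\sqrt N$. Changing one context changes $\Delta_N$ by at most $T/N$, so McDiarmid's inequality gives the claim. ∎

Since also $\Delta_N\le T$, an upper bound of order $\mathcal R(d)$ follows once we show $\gamma(J)\le CT^{1+d/4}$.

**Lemma 2.** *Fix $O$ and a semialgebraic set $S$ of kernels with $\dim S\le d$. For a policy $\pi$, a function $\psi$ of the trajectory $(x_t,a_t)_{t<T}$ with $|\psi|\le1$, an initial distribution $\mu$, and $P\in S$, put*

$$
F_S\big((\pi,\psi),(\mu,P)\big)=\mathbb E^\pi_{\mu,P}[\psi].
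$$

*Then $\gamma(F_S)\le C_ST^{d/4}$.*

*Proof.* Let $\epsilon=T^{-1/2}$. Apply (S3) to the entrywise square roots of the kernels in $S$. We obtain $K\le CT^{d/2}$ kernels such that each $P\in S$ satisfies $|\sqrt P-\sqrt Q|\le\epsilon$ entrywise for one of them, $Q$. Define the positive kernel $\tilde Q=(Q+1/T)/(1+n/T)$ entrywise.

For corresponding entries $p,q$ of $P,Q$, put $u=q+\epsilon^2$. Then $|p-u|\le\epsilon(2\sqrt q+\epsilon)$, so $(p-u)^2\le5u/T$. Summing $p^2/u=(p-u)^2/u+2p-u$ over a row gives

$$
\sum_{x'}\frac{P_a(x,x')^2}{\tilde Q_a(x,x')}\le\Big(1+\frac nT\Big)\Big(1+\frac{4n}T\Big)\le e^{5n/T}.
$$

Let $\lambda_P$ be the law of a table $\omega=(\omega_{t,x,a})_{t<T}$ with $nkT$ independent entries $\omega_{t,x,a}\sim P_a(x,\cdot)$. Let $\lambda$ be the average of the $K$ laws $\lambda_{\tilde Q}$. Since $\lambda\ge\lambda_{\tilde Q}/K$, independence gives

$$
\sum_\omega\frac{\lambda_P(\omega)^2}{\lambda(\omega)}\le Ke^{5kn^2}\qquad(P\in S).
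$$

We may generate the trajectory by $x_{t+1}=\omega_{t,x_t,a_t}$. Given $x_0=x$ and $\omega$, the mean of $\psi$ under $\pi$ is a number $\bar\psi(x,\omega)\in[-1,1]$ that does not depend on $(\mu,P)$. Hence

$$
F_S=\sum_{x,\omega}\Big(\bar\psi(x,\omega)\sqrt{\lambda(\omega)}\Big)\Big(\frac{\mu(x)\lambda_P(\omega)}{\sqrt{\lambda(\omega)}}\Big).
$$

The two factors have squared norms at most $n$ and $Ke^{5kn^2}$. ∎

### A.2 Removing the Unidentifiable Parameters

Let $\mathfrak a=\{Z\in\mathbb R^{n\times n}:Z\mathbf 1=0\}$ and $\mathcal V=(I+\mathfrak a)^k$. The affine space $\mathcal V$ contains all kernels and has dimension $kn(n-1)$. For a fixed $O$, put

$$
\mathfrak g=\{Z\in\mathfrak a:ZD_y=D_yZ\text{ for all }y\},\qquad G=(I+\mathfrak g)\cap GL_n(\mathbb R).
$$

The group $G$ acts on $\mathcal V$ by simultaneous conjugation, and

$$
W_{g^{-1}Pg}(h)=g^{-1}W_P(h)g\qquad(g\in G). \tag{A.3}
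$$

We have $\dim G=\sum_y|O^{-1}(y)|(|O^{-1}(y)|-1)$. By convexity, $d_O:=kn(n-1)-\dim G$ is at most $d^\star$, with equality when the sizes of the sets $O^{-1}(y)$ differ by at most one.

Kernels with nontrivial stabilizers have smaller orbits, so the set of orbits could in principle have dimension above $d_O$. The next lemma excludes this when $k\ge2$.

**Lemma 3.** *The set $\mathcal I=\{(Z,Q)\in\mathfrak a\times\mathcal V:ZQ_a=Q_aZ\text{ for all }a\}$ has dimension at most $kn(n-1)$.*

*Proof.* Partition $\mathfrak a$ into the semialgebraic sets

$$
\mathfrak a_\rho=\Big\{Z\in\mathfrak a:\min_{\lambda\in\mathbb C}\operatorname{rank}(Z-\lambda I)=\rho\Big\},\qquad0\le\rho\le n-1.
$$

Since $\mathfrak a_0=\{0\}$, the part of $\mathcal I$ above it has dimension $kn(n-1)$. Now let $\rho\ge1$. We first show that

$$
\dim\mathfrak a_\rho\le\rho(2n-1-\rho). \tag{A.4}
$$

We may count over $\mathbb C$, because the real points of a complex variety have real dimension at most its complex dimension. Recall that the $s\times s'$ matrices of rank $\rho$ form a set of dimension $\rho(s+s'-\rho)$.

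In a basis starting with $\mathbf 1$, the first column of $Z$ is zero. The matrices with $\operatorname{rank}Z=\rho$ therefore have dimension $\rho(2n-1-\rho)$. For $\lambda\ne0$, we have $\operatorname{rank}(Z-\lambda I)=1+\operatorname{rank}(Z'-\lambda I)$, where $Z'$ is the lower right block of order $n-1$. The choices of $\lambda$, the first row, and $Z'-\lambda I$ give dimension at most $n+(\rho-1)(2n-1-\rho)$. This is at most $\rho(2n-1-\rho)$ because $\rho\le n-1$, which proves (A.4).

Next fix $Z\in\mathfrak a_\rho$, and let $w_{\lambda,i}$ be the number of its Jordan blocks with eigenvalue $\lambda$ and size at least $i$. These numbers sum to $n$, and the largest is $n-\rho$. By Frobenius' formula, the centralizer of $Z$ in the full matrix algebra has dimension

$$
\sum_{\lambda,i}w_{\lambda,i}^2\le\min\{n(n-\rho),\ (n-\rho)^2+\rho^2\}.
$$

The map $B\mapsto ZB-BZ$ vanishes on $I$, and $\mathfrak a\oplus\mathbb RI$ has codimension $n-1$. The rank of this map on $\mathfrak a$ is thus at least

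$$
j_\rho=\max\{n\rho,\ 2\rho(n-\rho)\}-(n-1).
$$

Direct expansion gives

$$
2j_\rho-\rho(2n-1-\rho)=\max\big\{\rho(\rho+1)-2(n-1),\ (\rho-1)(2n-2-3\rho)\big\}\ge0.
$$

Indeed, if the second entry is negative, then $\rho\ge2$ and $\rho(\rho+1)\ge3\rho>2n-2$.

The fiber of $\mathcal I$ above $Z$ has dimension at most $kn(n-1)-kj_\rho$, and $\dim\mathfrak a_\rho\le2j_\rho\le kj_\rho$. The lemma follows from (S2). ∎

One representative per orbit does not directly give a uniform bound, since the matrices $g$ in (A.3) can be arbitrarily ill-conditioned. We instead choose a barycentric spanner [1] inside each orbit.

**Lemma 4.** *For each $O$, there are an integer $\ell$ and a semialgebraic set $S$ of kernels, with $\dim S\le d_O$, having the following property. For every kernel $P$, there are $P^1,\dots,P^\ell\in S$ and $w_1,\dots,w_\ell\in[-2,2]$ such that*

$$
W_P(h)=\sum_{j=1}^\ell w_jW_{P^j}(h)\qquad\text{for histories }h\text{ of every length}. \tag{A.5}
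$$

*Proof.* Call two kernels equivalent if they are conjugate under $G$. By (S1), there is a semialgebraic set $S_0$ of representatives.

Let $\mathcal V_s$ consist of those $Q\in\mathcal V$ for which $\{Z\in\mathfrak g:ZQ_a=Q_aZ\text{ for all }a\}$ has dimension $s$. This set is $G$-invariant, and its points have stabilizers of dimension $s$. Distinct points of $S_0$ have disjoint orbits. Hence every nonempty fiber of the map

$$
G\times(S_0\cap\mathcal V_s)\to\mathcal V_s,\qquad(g,Q)\mapsto g^{-1}Qg,
$$

is a copy of a coset of a stabilizer. If $S_0\cap\mathcal V_s$ is nonempty, (S2) and Lemma 3 give

$$
\dim G+\dim(S_0\cap\mathcal V_s)\le\dim\mathcal V_s+s\le\dim\mathcal I\le kn(n-1).
$$

Thus $\dim S_0\le d_O$.

Let $\Phi(P)\in[0,1]^\ell$ list the entries of all $W_P(h_t)$ with $t\le n^2$. Fix an equivalence class $E$. Among the bases of $\operatorname{span}\Phi(E)$ drawn from $\Phi(E)$, choose one whose absolute determinant is at least half the supremum. The supremum is finite because $\Phi(E)$ is bounded. By Cramer's rule, every element of $\Phi(E)$ has coordinates in $[-2,2]$ in this basis. Repeating elements if necessary, we obtain $P^1,\dots,P^\ell\in E$ such that

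$$
\Phi(E)\subset\Big\{\sum_jw_j\Phi(P^j):\ |w_j|\le2\Big\}.
$$

This is a first-order condition on $(P^1,\dots,P^\ell)$ and the representative $Q\in S_0$ of $E$. By (S1), each $P^j$ can be chosen as a semialgebraic function of $Q$. Let $S$ be the union of the images of these $\ell$ functions. Then $\dim S\le d_O$, and every $P$ satisfies (A.5) for $t\le n^2$.

It remains to pass to longer histories. Write $P=g^{-1}Qg$ and $P^j=g_j^{-1}Qg_j$. By (A.3), the linear map

$$
B\mapsto g^{-1}Bg-\sum_jw_jg_j^{-1}Bg_j
$$

vanishes on $\mathcal L_{n^2}$, where $\mathcal L_i=\operatorname{span}\{W_Q(h_t):t\le i\}$. We have $\mathcal L_{i+1}=\mathcal L_0+\sum_{a,y}\mathcal L_iQ_aD_y$, so this increasing sequence is constant once two consecutive terms agree. Its dimensions are at most $n^2$. Hence $\mathcal L_{n^2}$ contains every $W_Q(h)$, and (A.5) follows. ∎

*Proof of Theorem 1(a).* Fix $O$ and take $S$ from Lemma 4. Let $\psi_{x,a}$ be the fraction of periods in which $(x_t,a_t)=(x,a)$. By (A.1) and (A.5),

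$$
J(\pi;c)=T\sum_{j,x,a}w_j\,r(x,a)\,F_S\big((\pi,\psi_{x,a}),(\mu,P^j)\big).
$$

By (A.2) and Lemma 2, $\gamma(J)\le CT^{1+d^\star/4}$ on the contexts with observation map $O$. Sum over the $m^n$ observation maps and apply Lemma 1. ∎

### A.3 Upper Bound for Structured Families

We first record that

$$
\Psi(O,P)=\Psi(O,P')\quad\Longrightarrow\quad p_P(h)=p_{P'}(h)\text{ for all }h. \tag{A.6}
$$

Summing over later observations gives the equality for $t\le2n$. By the stabilization argument in Lemma 4, the vectors $(\nu_P^\top W_P(h_t),\nu_{P'}^\top W_{P'}(h_t))\in\mathbb R^{2n}$ with $t\le2n$ span all vectors of this form. The functional $(v,v')\mapsto v\mathbf 1-v'\mathbf 1$ therefore vanishes on all of them.

We also use Cauchy's estimates in the following form. Suppose the functions $f_h$ are holomorphic and bounded by $M$ on a polydisc in $\mathbb C^p$ with real center, and are real at real points. At the real points of the concentric polydisc with half the radii,

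$$
f_h(z)=\sum_{\alpha\in\mathbb Z_{\ge0}^p}w_\alpha(z)b_\alpha(h),\qquad|w_\alpha(z)|\le2^{-|\alpha|},\quad|b_\alpha(h)|\le M. \tag{A.7}
$$

Here $w_\alpha$ is the normalized monomial, $b_\alpha(h)$ is real, and $\sum_\alpha2^{-|\alpha|}=2^p$.

The next lemma is a version of the analyticity of positive filters [6]. We include a direct proof.

**Lemma 5.** *Fix $O$ and $\eta\in(0,1]$. There is $\epsilon>0$ with the following property. Suppose all entries of $\nu\in\mathbb C^n$ and $P\in\mathbb C^{k\times n\times n}$ lie within $\epsilon$ of $[\eta,1]$. Then, for every history $h$ with observations in $O(\mathcal X)$, we have $\nu^\top W_P(h)\mathbf 1\ne0$, and all entries of $W_P(h)/(\nu^\top W_P(h)\mathbf 1)$ have modulus at most $4/\eta$.*

*Proof.* Put $\kappa=\eta^2/16$, and choose $\vartheta\in(0,1/4]$ with $\cos2\vartheta\ge1-\kappa/2$. Take $\epsilon$ so small that all entries have modulus in $[\eta/2,2]$ and argument in $[-\kappa\vartheta/4,\kappa\vartheta/4]$. Call a vector *narrow* if its entries are nonzero and the ratio of any two has argument in $[-\vartheta,\vartheta]$.

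Let $v$ be narrow and let $M$ be a submatrix of some $P_a$ of compatible size. We claim that $v'=vM$ is narrow. For any $j,l$,

$$
v'_j\overline{v'_l}=\sum_{i,i'}w_{ii'}e^{\mathrm i(\varphi_{ii'}+\alpha_{ii'})},
$$

where $\varphi_{ii'}=\arg(v_i/v_{i'})$, $|\alpha_{ii'}|\le\kappa\vartheta/2$, and $\frac{\eta^2}4|v_iv_{i'}|\le w_{ii'}\le4|v_iv_{i'}|$.

Put $\Sigma=\sum w_{ii'}$. The real part is at least $\Sigma\cos2\vartheta\ge(1-\kappa/2)\Sigma$. The symmetric weights $\frac{\eta^2}4|v_iv_{i'}|$ have total at least $\kappa\Sigma$, and their sum against the antisymmetric array $\sin\varphi_{ii'}$ is zero. The imaginary part therefore has modulus at most

$$
(1-\kappa)\Sigma\vartheta+\Sigma\kappa\vartheta/2=(1-\kappa/2)\Sigma\vartheta.
$$

This proves the claim.

For $t\ge1$, the matrix $W_P(h_t)$ vanishes outside one block, which is a product of such submatrices. The rows of this block are narrow by induction, and so are its columns by transposition. The ratio of any two of its entries thus has argument in $[-2\vartheta,2\vartheta]$. The same holds trivially for the nonzero entries when $t=0$.

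Divide $\nu^\top W_P(h)\mathbf 1$ by a nonzero entry $W_P(h)(x,x')$. Every term of the resulting sum has nonnegative real part, and one term is $\nu(x)$. The sum therefore has real part at least $\eta/4$. ∎

*Proof of the upper bound in Theorem 2.* Fix $O$ with $\Theta_O\ne\emptyset$. Choose a semialgebraic set $S\subset\Theta_O$ containing one point from each nonempty fiber of $\Psi(O,\cdot)$. By (S2), $\dim S\le d(\Theta)$. If $Q\in S$ represents $P$, then (A.6) gives

$$
W_P(h)=p_Q(h)\,\frac{W_P(h)}{\nu_P^\top W_P(h)\mathbf 1}
$$

for every $h$ with observations in $O(\mathcal X)$. Other histories contribute nothing to (A.1).

All entries of $(\nu_P,P)$ lie in $[\eta,1]$. Split this cube into finitely many cells of diameter less than $\epsilon/2$, with $\epsilon$ from Lemma 5. On each cell, expand the $(x,x')$ entry of the fraction by (A.7), with $M=4/\eta$. Substituting in (A.1) gives

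$$
J(\pi;c)=\sum_{x,x',a,\alpha}\mu(x)\,r(x',a)\,w_\alpha(\nu_P,P)\;\mathbb E^\pi_{\nu_Q,Q}\Big[\sum_{t<T}\mathbb 1\{a_t=a\}\,b_{\alpha,x,x'}(h_t)\Big].
$$

The expression in brackets is a function of the trajectory bounded by $4T/\eta$. By (A.2) and Lemma 2, $\gamma(J)\le CT^{1+d(\Theta)/4}$ on the cell. Sum over cells and observation maps, and apply Lemma 1. ∎

### A.4 Lower Bounds

The following lemma adapts Assouad's method [12]. It attaches an independent unknown best action to each of $K$ models that can be distinguished within one episode.

**Lemma 6.** *Fix triples $(\mu_i,O_i,P_i)$ for $1\le i\le K$, a set $\mathcal X_0\subset\mathcal X$, and times $0\le\tau_0\le\tau<T$ with $H:=T-\tau_0\le2(T-\tau)$. Assume that:*

- *under every triple and policy, $x_t\in\mathcal X_0$ exactly when $t\ge\tau_0$;*
- *some function $\hat\imath(h_\tau)$ equals $i$ with probability at least $1/2$ under triple $i$ and uniformly random actions, for every $i$.*

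*For every learner, each of the following holds for some population built from these triples.*

*(i) With probability at least $1/31$, the gap is at least $2^{-10}H\min\{1,\sqrt{K\log k/N}\}$.*

*(ii) Given $\delta\le1/32$, with probability greater than $\delta$ the gap is at least $\frac T8\min\{1,\sqrt{\log(1/\delta)/N}\}$.*

*Proof.* For $\sigma\in\mathcal A^K$, define $\mathcal D_\sigma$ as follows. Draw $i$ uniformly. Then draw independent bits $(b_a)_{a\in\mathcal A}$ with means $(1+\epsilon\mathbb 1\{a=\sigma_i\})/2$. Use triple $i$ with reward $r(x,a)=b_a\mathbb 1\{x\in\mathcal X_0\}$.

Let $f_i^\pi(a)$ be the expected fraction of periods $t\ge\tau_0$ in which $\pi$ plays $a$ under triple $i$. Rewards are not part of the history, so

$$
J(\pi;\mathcal D_\sigma)=\frac H2+\frac{\epsilon H}{2K}\sum_if_i^\pi(\sigma_i). \tag{A.8}
$$

(i) Let $\sigma$ be uniform and $\epsilon=\frac1{16}\min\{1,\sqrt{K\log k/N}\}$. Let $\pi_\sigma$ play uniformly before time $\tau$ and play $\sigma_{\hat\imath(h_\tau)}$ from then on. Then

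$$
\mathbb E_\sigma f_i^{\pi_\sigma}(\sigma_i)=\frac1k+\frac{T-\tau}H\,\mathbb P_i(\hat\imath=i)\Big(1-\frac1k\Big)\ge\frac1k+\frac18.
$$

We may give the learner all the sampled indices and bits. Fix $i$ and the other coordinates of $\sigma$. Let $\mathbb E_0$ refer to the sample law in which all bits attached to triple $i$ are fair. Let $L_a$ be the likelihood ratio of $\sigma_i=a$ against this law. Independence gives

$$
\mathbb E_0(L_a-1)^2=(1+\epsilon^2/K)^N-1\le k^{1/256}-1\le k/256.
$$

Since $f_i^{\hat\pi}$ is a probability vector, Cauchy–Schwarz gives

$$
\mathbb Ef_i^{\hat\pi}(\sigma_i)=\frac1k\,\mathbb E_0\sum_aL_af_i^{\hat\pi}(a)\le\frac1k+\frac1k\Big(\sum_a\mathbb E_0(L_a-1)^2\Big)^{1/2}\le\frac1k+\frac1{16}.
$$

By (A.8), the expected gap is at least $\epsilon H/32$ for some $\sigma$. The gap never exceeds $\epsilon H/2$, so it is at least $\epsilon H/64$ with probability at least $1/31$.

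(ii) Use the same construction with one triple, $\mathcal X_0=\mathcal X$, $\tau_0=0$, and $\epsilon=\frac12\min\{1,\sqrt{\log(1/\delta)/N}\}$. Take distinct actions $a,a'$ and the event $\mathcal E=\{f_1^{\hat\pi}(a)\le1/2\}$. By (A.8), the gap is at least $\epsilon T/4$ on $\mathcal E$ when $\sigma=a$, and on $\mathcal E^c$ when $\sigma=a'$.

The two sample laws have relative entropy $\frac{N\epsilon}2\log\frac{1+\epsilon}{1-\epsilon}\le2N\epsilon^2$. The Bretagnolle–Huber inequality [12] gives

$$
\mathbb P_a(\mathcal E)+\mathbb P_{a'}(\mathcal E^c)\ge\tfrac12e^{-2N\epsilon^2}\ge\tfrac12\sqrt\delta>2\delta.\qquad∎
$$

*Proof of the lower bound in Theorem 2.* Start a model of $\Theta$ from $\nu_P$ and play uniformly until $\tau=\lfloor T/2\rfloor$. Suppose first that $T\ge8n$. Estimate the coordinate $p(h_{2n})$ of $\Psi$ by $k^{2n}$ times the frequency of $h_{2n}$ among the windows

$$
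(y_s,a_s,\dots,y_{s+2n}),\qquad0\le s\le\tau-2n.
$$

There are at least $T/4$ windows, and the estimator $\hat\Psi$ is unbiased by stationarity.

Each transition contracts total variation by a factor of at most $1-\eta$. The indicators of windows starting at $s$ and $s'>s+2n$ thus have covariance at most $(1-\eta)^{s'-s-2n}$ in absolute value. It follows that $\mathbb E\|\hat\Psi-\Psi\|_2^2\le C/T$ uniformly over $\Theta$. By Markov's inequality, the error is at most $\sqrt{2C/T}$ with probability at least $1/2$.

By (S2), $\Psi(\Theta)$ contains $K\ge C'T^{d(\Theta)/2}$ points at pairwise distance at least $3\sqrt{2C/T}$, where $C'>0$ depends only on $\Theta$. Choose a model for each point. The point nearest to $\hat\Psi$ identifies the model with probability at least $1/2$. If $T<8n$, take $K=1$ and decrease $C'$.

Apply Lemma 6 with $\mathcal X_0=\mathcal X$ and $\tau_0=0$. The larger of its two bounds is at least a constant times $\mathcal R(d(\Theta))$. ∎

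*Proof of Theorem 1(b).* By Theorem 2, it suffices to find a uniformly positive semialgebraic family with $d(\Theta)\ge d^\star$. We use the classical similarity argument [3, 8].

Identify $\mathcal X$ with $\mathbb Z/n\mathbb Z$, and let the sets $O^{-1}(y)$ be consecutive arcs of sizes $n_1,\dots,n_m$. At least two arcs are nonempty, since $n,m\ge2$. Let $P^0$ move $x$ to $x+1$ under every action.

Let $h^x$ be a history with observations $O(x),O(x+1),\dots,O(x+n)$ and any fixed actions. This observation word determines $x$, since each nonempty arc is entered exactly once per cycle. Hence $W_{P^0}(h^x)=e_xe_x^\top$.

Let $U_P$ have rows $\nu_P^\top W_P(h^x)$, and let $R_P$ have columns $W_P(h^x)\mathbf 1$. Then $U_{P^0}=I/n$ and $R_{P^0}=I$. The stationary distribution is continuous at an irreducible matrix, so both matrices are invertible for all kernels near $P^0$. Choose a closed ball $\mathcal B\subset\mathcal V$ of positive radius consisting of strictly positive kernels in this neighborhood. Put $\Theta=\{O\}\times\mathcal B$.

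Suppose $P,P'\in\mathcal B$ have the same image under $\Psi$. Every entry of

$$
U_PR_P,\qquad U_PP_aR_P,\qquad U_PD_yR_P,\qquad U_P\mathbf 1
$$

is either identically zero or equal to $p_P(h)$ for a history $h$ that does not depend on $P$. By (A.6), these four expressions agree for $P$ and $P'$. Therefore $g=U_P^{-1}U_{P'}=R_PR_{P'}^{-1}$ satisfies

$$
P'_a=g^{-1}P_ag,\qquad D_y=g^{-1}D_yg,\qquad g\mathbf 1=\mathbf 1.
$$

Each fiber of $\Psi$ on $\mathcal B$ thus lies in one $G$-orbit. By (S2), $d(\Theta)\ge kn(n-1)-\dim G=d^\star$. ∎

### A.5 A Single Observation

A width-$n$ oblivious read-once branching program computes a function

$$
f(\zeta)=e_x^\top B_1^{\zeta_1}\cdots B_t^{\zeta_t}e_{x'},\qquad\zeta\in\{\pm1\}^t,
$$

where the $B_s^{\pm}$ are $n\times n$ stochastic matrices with entries in $\{0,1\}$. Chattopadhyay et al. [2] prove that, for $t\le T$ and every $j$, its Fourier coefficients satisfy

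$$
\sum_{|I|=j}|\hat f(I)|\le\Lambda^j,\qquad\Lambda=(C\log2T)^n\ge1.
$$

The multilinear extension of $f$ therefore has modulus at most $2$ at all complex points with $\max_s|\zeta_s|\le1/(2\Lambda)$.

*Proof of Proposition 1.* Fix a positive kernel $Q$, and let $j(x,a)$ index a largest entry of the row $Q_a(x,\cdot)$. For $x'\ne j(x,a)$, put

$$
E_{a,x,x'}=Q_a(x,x')\,e_x(e_{x'}-e_{j(x,a)})^\top,\qquad Q_a(z)=Q_a+\sum_{x}\sum_{x'\ne j(x,a)}z_{a,x,x'}E_{a,x,x'}.
$$

Both matrices $Q_a\pm E_{a,x,x'}$ are stochastic.

Let $z$ be complex with $\|z\|_\infty\le\beta:=1/(2n^2\Lambda)$. Then $Q_a(z)$ is the average of $n(n-1)$ matrices of the form

$$
Q_a+\zeta E=\tfrac{1+\zeta}2(Q_a+E)+\tfrac{1-\zeta}2(Q_a-E),\qquad|\zeta|\le1/(2\Lambda).
$$

Every stochastic matrix is a convex combination of zero-one stochastic matrices. Each entry of a product of at most $T$ matrices $Q_a(z)$ is therefore a convex combination of values of the multilinear extensions above. Such a product has maximum absolute row sum at most $2n$.

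Now let $Z_a$ be complex matrices whose entries have modulus at most $2$. Expand a product of at most $T$ matrices $Q_a(z)+Z_a/T$ according to the positions of the $Z_a$. Its maximum absolute row sum is at most

$$
\sum_{i=0}^T\binom Ti(2n)^{i+1}(2n/T)^i\le2ne^{4n^2}=:M. \tag{A.9}
$$

For an arbitrary kernel $P$, define $P^+=(1-1/T)P+1/(nT)$ entrywise. Its entries lie in $[1/(nT),1]$, and $P=P^++Z/T$ with all entries of $Z$ in $[-1,1]$. Group the kernels into cells according to the numbers $\lfloor(4/\beta)\log P_a^+(x,x')\rfloor$. There are at most $C(\log2T)^{kn^2(n+1)}$ cells.

In each cell, let $Q$ be the kernel $P^+$ of one member. Every member then has the form $P=Q(z)+Z/T$ with $\|z\|_\infty\le e^{\beta/4}-1\le\beta/2$. Since $m=1$, we have $W_P(h_t)=P_{a_0}\cdots P_{a_{t-1}}$. By (A.9), its entries admit the expansion (A.7) in the variables $(z,Z)$. Thus

$$
J(\pi;c)=\sum_{x,x',a,\alpha}\mu(x)\,r(x',a)\,w_\alpha(z,Z)\;\mathbb E^\pi\Big[\sum_{t<T}\mathbb 1\{a_t=a\}\,b_{\alpha,x,x'}(h_t)\Big].
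$$

The expectation does not depend on the context, because there is only one observation, and it is bounded by $MT$. By (A.2), $\gamma(J)\le CT$ on each cell. Sum over the cells and apply Lemma 1. ∎

### A.6 Large State Spaces

*Proof of Theorem 3.* Put $s_t=\min\{1,\sqrt{m^t\log k/N}\}$ and $s_\delta=\min\{1,\sqrt{\log(1/\delta)/N}\}$. Then

$$
\mathcal R_\infty\le\sum_{t=1}^Ts_t+Ts_\delta\le2\mathcal R_\infty.
$$

For the upper bound, drawing all of a policy's actions in advance writes it as a mixture of deterministic policies, with weights independent of the context. Under a deterministic policy, each action is a function of the observations so far. Hence there are at most $k^{m+\dots+m^t}\le k^{2m^t}$ distinct behaviors during the first $t$ periods.

By Hoeffding's maximal inequality, the uniform deviation for the $t$-th reward has mean at most

$$
\min\Big\{1,\sqrt{\log(2k^{2m^t})/(2N)}\Big\}\le2s_t.
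$$

So $\mathbb E\Delta_N\le2\sum_ts_t$. McDiarmid's inequality and $\Delta_N\le T$ give $\Delta_N\le2\sum_ts_t+Ts_\delta\le4\mathcal R_\infty$ with probability at least $1-\delta$.

For the lower bound, let $t$ be the first index in $\{1,\dots,T\}$ with $s_t=1$, or let $t=T$ if there is none. The earlier terms grow geometrically with ratio $\sqrt m\ge\sqrt2$, so

$$
\sum_{u=1}^Ts_u\le5(T-t+1)s_t.
$$

Use the $tm^t\le n$ states $(j,w)$ with $1\le j\le t$ and $w\in\mathcal Y^t$, and leave any other states unreachable. State $(j,w)$ emits $w_j$ and moves to $(\min\{j+1,t\},w)$ under every action. The $K=m^t$ initial states $(1,w)$ are identified exactly by $h_{t-1}$.

Apply Lemma 6 with $\tau_0=\tau=t-1$ and $\mathcal X_0=\{(t,w):w\in\mathcal Y^t\}$. Its two bounds are $2^{-10}(T-t+1)s_t$ and $Ts_\delta/8$. The larger is at least an absolute constant times $\mathcal R_\infty$. ∎
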